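# Slow large deviations for the hybrid stochastic Newton algorithm in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid stochastic Newton algorithm of Bercu, Fredes and Gbaguidi estimates the Hessian matrix of logistic regression by mixing observed curvatures, with weight $1-\beta$, and squared gradients, with weight $\beta>0$. We determine how far its limit theorems can be strengthened into deviation bounds. The model is well specified and has dimension $d\geqslant2$. The features are bounded, with a bounded density that is bounded away from zero near the origin. We prove that a fixed error at time $n$ has probability $\exp(-(\Lambda+o(1))(\log n)^2\log\log n)$. The constant $\Lambda$ is given by the extinction time of a differential equation and does not depend on the size of the error. On the logarithmic scale, the chi-squared approximation of the normalized excess risk holds up to the level $(\Lambda/4)(\log n)^2\log\log n$ and fails beyond it. The probability that the cumulative excess risk exceeds $x\log n$, for $x>d/2$, decays more slowly than any power of $n$, and we find its logarithmic asymptotics. The same speeds hold, without an exact constant, for features uniform on a cube. By contrast, for $\beta=0$ a fixed error has exponentially small probability.

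**MSC2020:** 60F10, 62L20, 62J12, 49M15.

**Keywords:** stochastic Newton algorithm; online Newton step; logistic regression; large deviations; lower bounds.

## 1. Introduction

We consider the minimization over $\mathbb R^d$ of the logistic risk
$$G(h)=\mathbb E\big[\log(1+\exp(h^T\Phi))-h^T\Phi Y\big],$$
where $\Phi$ is a random vector and
$$\mathcal L(Y|\Phi)=\mathcal B(\pi(\theta^T\Phi)),\qquad \pi(x)=\frac{e^x}{1+e^x}.$$
The minimizer $\theta$ has to be estimated recursively from independent copies $(\Phi_n,Y_n)$ of $(\Phi,Y)$. The two matrices
$$\nabla^2G(h)=\mathbb E\big[\pi(h^T\Phi)(1-\pi(h^T\Phi))\Phi\Phi^T\big],\qquad \Sigma(h)=\mathbb E\big[(Y-\pi(h^T\Phi))^2\Phi\Phi^T\big]$$
take a common value $H$ at $h=\theta$. Bercu, Fredes and Gbaguidi [2] used this fact to build a hybrid stochastic Newton algorithm $(\widehat\theta_n)$, which mixes empirical versions of both matrices with weights $\alpha$ and $\beta>0$. For bounded features and $\alpha+\beta=1$, they obtained almost sure convergence, an efficient central limit theorem, and
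$$n\big(G(\widehat\theta_n)-G(\theta)\big)\xrightarrow{\ \mathcal L\ }\frac12\chi^2(d),\qquad \frac1{\log n}\sum_{k=1}^n\big(G(\widehat\theta_k)-G(\theta)\big)\longrightarrow\frac d2\quad\text{a.s.}\tag{1}$$
We ask how small the probabilities of deviating from these limits are. The answer is governed by the region far from $\theta$. There, for continuous features, $\nabla^2G$ tends to zero while $\Sigma$ stays bounded below.

Limit theorems for other stochastic Newton algorithms appear in [3, 5, 9]. Mahdavi, Zhang and Jin [11] gave high-probability bounds for the projected online Newton step of [10]. In the form stated in [8], they bound the cumulative excess risk by $\mathcal O(\log n+\log(1/\delta))$ with probability $1-\delta$. De Vilmarest and Wintenberger [8] proved similar bounds for the unprojected extended Kalman filter after a convergence time. They controlled that time for a truncated filter, through an upper bound containing a term of the form $\exp(-c\log^2n)$. We know of no lower bound or exact deviation asymptotics for the hybrid algorithm.

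Large deviations of first-order procedures go back at least to Woodroofe [13]. More recently, Chen, Maguluri and Zubeldia [6] exhibited Weibull and heavier tails caused by multiplicative noise, and Armacki et al. [1] studied long-term tails of stochastic gradient descent. The closest lower bounds are those of Ou and Wang [12] for AdaGrad. They design a history-dependent oracle of finite variance under which the averaged iterate fails, along a subsequence, with probability at least $\exp(-C\log^2n)$. In another of their examples, a long run of small gradients moves the iterate while the normalization stays bounded. Our lower bounds use that principle too. Here, however, the noise cannot be designed: the observations are bounded, independent and drawn from one fixed logistic model.

Our contribution is a set of matching upper and lower bounds for the deviations associated with the almost sure convergence and with both limits in (1). They all come from one mechanism. Because of the gradient weight, reaching a distance $R$ requires about $\beta R^2$ special observations, each of probability $R^{-1+o(1)}$. Because of the same weight, coming back takes a time exponential in $R$. An early excursion of length proportional to $\log n$ is therefore still visible at time $n$. We also show that this phenomenon disappears when $\beta=0$.

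Section 2 sets out the algorithm, the assumptions and the constant $\Lambda$. The results are stated in Section 3 and illustrated in Section 4. The appendices contain the proofs, which do not use the theorems of [2].

## 2. The hybrid algorithm and its flow at infinity

Let $d\geqslant2$, $0<\beta\leqslant1$ and $\alpha=1-\beta$. Starting from a deterministic $\widehat\theta_0$ and $S_0=\mathbf I_d$, the algorithm of [2] reads, for $n\geqslant1$,
$$\begin{aligned}
r_n&=Y_n-\pi(\widehat\theta_{n-1}^T\Phi_n),& c_n&=\alpha\,\pi(\widehat\theta_{n-1}^T\Phi_n)\big(1-\pi(\widehat\theta_{n-1}^T\Phi_n)\big)+\beta r_n^2,\\
S_n&=S_{n-1}+c_n\Phi_n\Phi_n^T,\qquad& \widehat\theta_n&=\widehat\theta_{n-1}+r_nS_n^{-1}\Phi_n.
\end{aligned}\tag{2}$$
The case $\beta=1$ is the online Newton step without projection. We write $\mathcal F_n$ for the $\sigma$-field of the first $n$ observations and $\mathcal E_n=G(\widehat\theta_n)-G(\theta)$ for the excess risk.

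**Assumption 2.1.** There are constants $d_\Phi$ and $L$ such that $\|\Phi\|\leqslant d_\Phi$ a.s. and $\mathbb P(|e^T\Phi|\leqslant t)\leqslant Lt$ for all unit vectors $e$ and all $t>0$.

**Assumption 2.2.** The law of $\Phi$ dominates a positive multiple of Lebesgue measure on a ball centered at the origin.

**Assumption 2.3.** The law of $\Phi$ dominates a positive multiple of the uniform law on an open ball of some affine subspace, and some linear form takes both signs on that ball.

Assumption 2.1 holds for any bounded vector with a bounded density. It makes $H$ positive definite and implies the assumptions of [2]. Assumption 2.2 gives exact constants. Assumption 2.3 is weaker and allows an intercept.

For $x\neq0$, let $r(x)=Y-\mathbf 1_{\{x^T\Phi>0\}}$ and
$$\gamma(x)=\mathbb E[r(x)\Phi],\qquad \Gamma(x)=\mathbb E[r(x)^2\Phi\Phi^T],\qquad F(x)=\Gamma(x)^{-1}\gamma(x).$$
Lemma A.1 shows that, under Assumption 2.1, the solution of
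$$\dot x(t)=F(x(t)),\qquad x(0)=x,\tag{3}$$
reaches the origin at a finite time $T(x)$. We set $T(0)=0$ and
$$T_*=\sup_{\|e\|=1}T(e)\in(0,\infty),\qquad \Lambda=\frac1{\beta T_*^2},\qquad v(t)=(\log t)^2\log\log t.$$
The number $T_*$ depends only on $\theta$ and the law of $\Phi$. Studying a stochastic algorithm through such a flow at infinity is an idea of Borkar and Meyn [4].

## 3. Main results

We begin with the deviations from the almost sure convergence.

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every $\varepsilon>0$,*
$$-\log\mathbb P\big(\|\widehat\theta_n-\theta\|\geqslant\varepsilon\big)\sim\Lambda v(n),\qquad -\log\mathbb P\Big(\sup_{k\geqslant n}\|\widehat\theta_k-\theta\|\geqslant\varepsilon\Big)\sim\Lambda v(n).\tag{4}$$

*Proof.* See Appendix C.

Thus no bound of the form $C\exp(-n^a)$ with $a>0$ is possible. Moreover, let $\tau(\varepsilon,\delta)$ be the least $n$ for which the second probability in (4) is at most $\delta$. This is the convergence time considered in [8], and (4) gives
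$$\log\tau(\varepsilon,\delta)\sim\sqrt{\frac{2\log(1/\delta)}{\Lambda\log\log(1/\delta)}}\qquad(\delta\to0).$$

The next theorem covers all scales between the central limit theorem and a fixed error.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for every sequence $x_n\to\infty$ with $x_n=\mathcal O(n)$,*
$$-\log\mathbb P(n\mathcal E_n\geqslant x_n)\sim\min\Big\{x_n,\ \frac\Lambda4\log^2(nx_n)\log\log n\Big\}.\tag{5}$$

*Proof.* See Appendix C.

The chi-squared limit in (1) predicts the first term of this minimum. Taking $x_n=xv(n)$ with $x>0$ gives
$$\lim_{n\to\infty}\frac1{v(n)}\log\mathbb P\big(n\mathcal E_n\geqslant xv(n)\big)=-\min\Big\{x,\frac\Lambda4\Big\}.$$
So the Gaussian regime ends at a polylogarithmic level. For sums of bounded independent and identically distributed vectors, it extends to all $x_n=o(n)$.

The effect is strongest on the cumulative excess risk.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for every sequence $x_n\leqslant n$ with $\liminf x_n/\log n>d/2$,*
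$$-\log\mathbb P\Big(\sum_{k=1}^n\mathcal E_k\geqslant x_n\Big)\sim\Lambda v(x_n).\tag{6}$$
*In particular, for every $x>d/2$,*
$$\mathbb P\Big(\frac1{\log n}\sum_{k=1}^n\mathcal E_k\geqslant x\Big)=\exp\Big(-(\Lambda+o(1))(\log\log n)^2\log\log\log n\Big).$$

*Proof.* See Appendix D.

Consequently, there are no constants $C$ and $p\geqslant1$, even depending on the model, such that $\sum_{k\leqslant n}\mathcal E_k\leqslant C\log^p(n/\delta)$ with probability $1-\delta$ for all $n$ and $\delta$. To see this, take $\delta=1/n$ and $x_n=\log^{p+1}n$.

The speeds do not require features close to the origin.

**Theorem 3.4.** *Under Assumptions 2.1 and 2.3, there is a constant $C$ such that, in each relation of (4), (5) and (6), the ratio of the left side to the right side has lower limit at least $1$ and upper limit at most $C$.*

*Proof.* This is proved together with the previous theorems in Appendices C and D.

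For comparison, we show that the slow decay in (4) is due to the gradient weight.

**Proposition 3.5.** *Run (2) with $\alpha=1$ and $\beta=0$. Under Assumption 2.1, for every $\varepsilon>0$ there are $C,\kappa>0$ such that $\mathbb P(\|\widehat\theta_n-\theta\|\geqslant\varepsilon)\leqslant Ce^{-\kappa n}$ for all $n$.*

*Proof.* See Appendix E.

## 4. Examples

### 4.1. Spherical features

Let $\theta=0$ and let $\Phi$ be uniform on the unit ball, with first coordinate $\phi$. Assumptions 2.1 and 2.2 hold. By symmetry,
$$\Gamma(x)=\frac{\mathbb E[\phi^2]}2\,\mathbf I_d,\qquad\gamma(x)=-\frac{\mathbb E|\phi|}2\,\frac x{\|x\|}.$$
The flow (3) is therefore radial with constant speed, and $T_*=\mathbb E[\phi^2]/\mathbb E|\phi|$. For $d=3$ we have $\mathbb E[\phi^2]=1/5$ and $\mathbb E|\phi|=3/8$, so that $\Lambda=225/(64\beta)$.

### 4.2. Features in a cube

The synthetic experiments of [2] use $\Phi$ uniform on $[0,1]^d$. Assumption 2.1 holds, and the form $x_1-x_2$ takes both signs on the inscribed ball. Hence Theorem 3.4 applies for every $\theta$ and every $\beta\in(0,1]$.

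It also applies to the design $\Phi=(1,X)$ of [3], with $X$ uniform on $[0,1]^{d-1}$. For Assumption 2.3, use the form $x_1-2x_2$. For Assumption 2.1, write a unit vector as $e=(e_1,e')$. If $\|e'\|$ is small, then $|e^T\Phi|\geqslant1/2$. Otherwise $e^T\Phi$ has a uniformly bounded density.

## 5. Conclusion

The identity $\Sigma(\theta)=\nabla^2G(\theta)$ makes the weight $\beta$ invisible in the limit theorems of [2]. Under our assumptions, this weight decides the size of the deviations. Every $\beta>0$ reduces their speed to $(\log n)^2\log\log n$, whereas $\beta=0$ gives exponential decay. These results are asymptotic and logarithmic, so they do not rank the algorithms at a given sample size. We have not identified the exact constant under Assumption 2.3 alone.

## Appendix A: The return to the true parameter

Assumption 2.1 is in force in all appendices. The positive constants $C$ and $\kappa$ may change from line to line. Unless stated otherwise, they depend only on the model, $\beta$ and $\widehat\theta_0$. Bounds written with $\mathcal O$ or $o$ are deterministic and may also depend on other fixed parameters. Given $\Phi$, each label has probability at least $p_0=\pi(-d_\Phi\|\theta\|)$.

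Put $K=\alpha\nabla^2G+\beta\Sigma$, so that $\mathbb E[c_n\Phi_n\Phi_n^T|\mathcal F_{n-1}]=K(\widehat\theta_{n-1})$. The maps $K$, $\Sigma$, $\nabla G$ and $\nabla^2G$ are bounded and Lipschitz, and $K(\theta)=H$. The conditional mean minimizes the conditional squared error, so $\Sigma\succeq H$, $\Gamma\succeq H$ and $K\succeq\beta H$.

**Lemma A.1.** *The maps $\gamma,\Gamma,F$ are bounded, homogeneous of degree zero and Lipschitz on the unit sphere. For $h\neq0$,*
$$G(h)\geqslant\kappa\|h\|,\qquad\|K(h)-\beta\Gamma(h)\|+\|\nabla G(h)+\gamma(h)\|\leqslant C/\|h\|.\tag{7}$$
*On $\mathbb R^d\setminus\{0\}$, the function $T$ is lower semicontinuous and positively homogeneous of degree one, and $0<T(x)\leqslant C\|x\|$.*

*Proof.* For unit vectors $e,e'$, the event $r(e)\neq r(e')$ implies $|e^T\Phi|\leqslant d_\Phi\|e-e'\|$. Together with $\Gamma\succeq H$, this gives the first assertion. The second bound in (7) follows from
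$$\mathbb E\big|\pi(h^T\Phi)-\mathbf 1_{\{h^T\Phi>0\}}\big|\leqslant\mathbb E\,e^{-|h^T\Phi|}\leqslant L/\|h\|.$$

Let $J(x)=\mathbb E[(x^T\Phi)_+-Yx^T\Phi]=-x^T\gamma(x)$. Then
$$G(x)\geqslant J(x)\geqslant p_0\mathbb E|x^T\Phi|\geqslant p_0\|x\|/(4L).$$
This completes (7) and shows that $\|\gamma\|\geqslant\kappa$. Since $\nabla J=-\gamma$ away from the origin, the derivative of $J$ along (3) is $-\gamma^T\Gamma^{-1}\gamma\leqslant-\kappa$. The maximal solution in $\mathbb R^d\setminus\{0\}$ thus has a lifetime $T(x)\leqslant C\|x\|$. As $F$ is bounded, the solution has a limit at that time, and maximality forces this limit to be $0$. The lifetime of a locally Lipschitz flow is lower semicontinuous, and homogeneity follows by scaling. ∎

Write $P_n=S_n^{-1}$, $X_n=\widehat\theta_n-\widehat\theta_{n-1}$ and $g_n=c_n\Phi_n^TP_{n-1}\Phi_n\leqslant d_\Phi^2$. As in [2], the Sherman–Morrison formula and the inequality $c_n\geqslant\beta r_n^2$ give
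$$P_n\Phi_n=\frac{P_{n-1}\Phi_n}{1+g_n},\qquad P_{n-1}-P_n=c_n(P_n\Phi_n)(P_{n-1}\Phi_n)^T\succeq\beta X_nX_n^T.\tag{8}$$
By telescoping and the Cauchy–Schwarz inequality, for any finite set $I$ of indices larger than $j$,
$$\sum_{k\geqslant1}\|X_k\|^2\leqslant\frac d\beta,\qquad\Big\|\sum_{k\in I}X_k\Big\|^2\leqslant\frac{|I|\,\|P_j\|}\beta.\tag{9}$$

Next, let $\Delta_n=\widehat\theta_n-\theta$, $U_n=S_n\Delta_n$ and $\xi_n=(Y_n-\pi(\theta^T\Phi_n))\Phi_n$. Define $\rho_n$ by
$$U_n-U_{n-1}=c_n\Phi_n\Phi_n^T\Delta_{n-1}+r_n\Phi_n=\xi_n+\rho_n.$$
We have $\mathbb E[\rho_n|\mathcal F_{n-1}]=K(\widehat\theta_{n-1})\Delta_{n-1}-\nabla G(\widehat\theta_{n-1})$. Hence
$$\|\rho_n\|\leqslant C\|\Delta_{n-1}\|,\qquad\|\mathbb E[\rho_n|\mathcal F_{n-1}]\|\leqslant C\|\Delta_{n-1}\|^2.\tag{10}$$
The following three martingales have bounded increments:
$$W_n=\sum_{k=1}^n\big(c_k\Phi_k\Phi_k^T-K(\widehat\theta_{k-1})\big),\qquad M_n=\sum_{k=1}^n\big(r_k\Phi_k+\nabla G(\widehat\theta_{k-1})\big),$$
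$$Q_n=\sum_{k=1}^n\mathbf 1_{\{\|\Delta_{k-1}\|\leqslant1\}}\big(U_k-\mathbb E[U_k|\mathcal F_{k-1}]\big).$$
For a large parameter $R$, set $\omega_n=\sqrt n\,(R\log R+\log n)$ and
$$\Omega_R=\big\{\|W_n\|+\|M_n\|+\|Q_n\|\leqslant\omega_n\ \text{ for all }n\geqslant1\big\}.$$
The Azuma–Hoeffding inequality, applied to each entry and summed over $n$, yields
$$\mathbb P(\Omega_R^c)\leqslant C\exp(-\kappa R^2\log^2R).\tag{11}$$

Let $m_0=\lceil R^2\log^4R\rceil$ and $m=\lceil R^8\rceil$. For large $R$, the ratio $\omega_n/n$ is uniformly small for $n\geqslant m_0$, and $\omega_n\leqslant n^{3/4}$ for $n\geqslant m$. Since $K\succeq\beta H$, on $\Omega_R$ we have, for all $n\geqslant m_0$,
$$\kappa n\mathbf I_d\preceq S_n\preceq Cn\mathbf I_d,\qquad\|X_n\|\leqslant C/n,\qquad\|P_n-P_{n+1}\|\leqslant C/n^2.\tag{12}$$
Finally, define the return time
$$\sigma=\inf\{n\geqslant m:\|\Delta_n\|\leqslant\varepsilon_0\},$$
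where the small constant $\varepsilon_0$ is fixed in the next proof.

**Lemma A.2.** *For large $R$, on $\Omega_R$ and for all $n\geqslant\sigma$,*
$$\|\Delta_n\|\leqslant C\,\frac{\sigma+\omega_n}n,\qquad\|S_n-nH\|\leqslant C(\sqrt{\sigma n}+\omega_n).\tag{13}$$
*If moreover $\sigma>m$, then*
$$\|\Delta_n\|\geqslant(\kappa\sigma-C\omega_n)/n.\tag{14}$$

*Proof.* We show by induction on $n\geqslant\sigma$ that
$$\|U_n-U_\sigma\|\leqslant\tfrac12\|U_\sigma\|+3\omega_n.\tag{15}$$
Note that $\|U_\sigma\|\leqslant C\varepsilon_0\sigma$. If (15) holds at all $k\in[\sigma,n)$, then (12) gives, for these $k$,
$$\|\Delta_k\|\leqslant C(\|U_\sigma\|+\omega_k)/k\leqslant C\varepsilon_0+Cm^{-1/4}.$$
This is at most $1$ for small $\varepsilon_0$ and large $R$. By (10) and the bound on $Q$,
$$\|U_n-U_\sigma\|\leqslant2\omega_n+C\sum_{k=\sigma}^{n-1}\frac{\|U_\sigma\|^2+\omega_k^2}{k^2}\leqslant2\omega_n+C\varepsilon_0\|U_\sigma\|+Cm^{-1/4}\omega_n.$$
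These constants do not depend on $\varepsilon_0$. Fixing $\varepsilon_0$ small enough proves (15), and with it the first bound in (13).

The second bound follows from $\|S_n-nH\|\leqslant1+\omega_n+C\sigma+C\sum_{k=\sigma}^{n-1}\|\Delta_k\|$. If $\sigma>m$, then $\|\Delta_\sigma\|\geqslant\varepsilon_0-C/\sigma$. Hence $\|U_\sigma\|\geqslant\kappa\sigma$, and (15) gives (14). ∎

**Lemma A.3.** *For large $R$, on $\Omega_R$ the time $\sigma$ is finite and*
$$\log(\sigma/j)\leqslant C(1+\|\widehat\theta_j\|)\qquad(m\leqslant j\leqslant\sigma).\tag{16}$$

*Proof.* We have
$$X_k=-P_k\nabla G(\widehat\theta_{k-1})+P_k(M_k-M_{k-1}).\tag{17}$$
By (12), the sequences $P_k$ and $P_k\nabla G(\widehat\theta_{k-1})$ have norms at most $C/k$ and increments at most $C/k^2$. Since $\|M_k\|\leqslant k^{3/4}$ for $k\geqslant m$, summation by parts shows that, for $n>j\geqslant m$,
$$\Big\|\sum_{k=j+1}^nP_k(M_k-M_{k-1})\Big\|+\Big|\sum_{k=j+1}^n\nabla G(\widehat\theta_{k-1})^TP_k(M_k-M_{k-1})\Big|\leqslant C.\tag{18}$$
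Taylor's formula then gives
$$0\leqslant G(\widehat\theta_n)\leqslant G(\widehat\theta_j)-\kappa\sum_{k=j+1}^n\frac{\|\nabla G(\widehat\theta_{k-1})\|^2}k+C.$$
By convexity, $\|\nabla G(h)\|\geqslant\kappa$ whenever $\|h-\theta\|\geqslant\varepsilon_0$. As $G(h)\leqslant C(1+\|h\|)$, the lemma follows. ∎

**Lemma A.4.** *For every $A>0$, uniformly on $\Omega_R\cap\{\|\widehat\theta_m\|\leqslant AR\}$,*
$$\log\sigma=\beta T(\widehat\theta_m)+o(R).$$

*Proof.* Fix $\delta\in(0,1)$ and let $x=\widehat\theta_m/R$. It suffices to prove
$$|\log\sigma-\beta RT(x)|\leqslant C\delta R+\mathcal O(\log R)\tag{19}$$
with $C$ independent of $\delta$. If $\|x\|\leqslant2\delta$, this follows from (16) and Lemma A.1.

Otherwise, let $n(t)=\lfloor me^{\beta Rt}\rfloor$ and $x_R(t)=\widehat\theta_{n(t)}/R$, and let $x(t)$ solve (3). Let $t_\delta$ be the first time at which $x_R(t)$ or $x(t)$ has norm at most $\delta$. Then $t_\delta\leqslant CA$, and $n(t_\delta)\leqslant\sigma$ for large $R$.

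Take $m<k\leqslant n(t_\delta)$, so that $\|\widehat\theta_{k-1}\|>\delta R$. For $k/R\leqslant i\leqslant k$, (12) gives $\|\widehat\theta_{i-1}-\widehat\theta_{k-1}\|\leqslant C\log R$. By Lemma A.1,
$$K(\widehat\theta_{i-1})=\beta\Gamma(\widehat\theta_{k-1})+\mathcal O(R^{-1}\log R).$$
The indices $i<k/R$, the martingale $W_k$ and $S_0$ contribute $\mathcal O(1/R)$ to $S_k/k$. So the same expansion holds for $S_k/k$, and (7) yields
$$-P_k\nabla G(\widehat\theta_{k-1})=\frac{F(\widehat\theta_{k-1})+\mathcal O(R^{-1}\log R)}{\beta k}.$$
The function $n(\cdot)$ spends a time $(k^{-1}+\mathcal O(k^{-2}))/(\beta R)$ at the value $k-1$. Summing (17) and using (18), we obtain
$$x_R(t)=x+\int_0^tF(x_R(s))\,ds+\mathcal O(R^{-1}\log R)\qquad(t\leqslant t_\delta).$$

The field $F$ is Lipschitz on $\{\|y\|\geqslant\delta\}$, so Gronwall's lemma gives $x_R(t_\delta)-x(t_\delta)=o(1)$. Both points therefore have norm at most $2\delta$. By (16) and Lemma A.1,
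$$0\leqslant\log\sigma-\log n(t_\delta)\leqslant C(1+\delta R),\qquad0\leqslant T(x)-t_\delta\leqslant C\delta.$$
Since $\log n(t_\delta)=\beta Rt_\delta+\mathcal O(\log R)$, this proves (19). ∎

## Appendix B: The cost of an excursion

We first bound the probability of an excursion from above.

**Lemma B.1.** *For every $x>0$, $\ \mathbb P(\|\widehat\theta_m\|\geqslant xR)\leqslant\exp(-(\beta x^2-o(1))R^2\log R)$.*

*Proof.* Put $\ell=\log R$. Call an index $k\leqslant m_0$ *costly* if
$$\|\widehat\theta_{k-1}\|>R/\ell,\qquad\|P_{k-1}\|>\ell^{-6},\qquad\|X_k\|\leqslant\ell/R,\qquad|r_k|>R^{-3}.$$
Suppose that $k$ is costly. If $|r_k|\leqslant1/2$, then $|r_k|=\pi(-|\widehat\theta_{k-1}^T\Phi_k|)$, so $|\widehat\theta_{k-1}^T\Phi_k|\leqslant3\ell$. If $|r_k|>1/2$, then (8) gives $\|P_{k-1}\Phi_k\|\leqslant C\ell/R$, so $|u^T\Phi_k|\leqslant C\ell^7/R$ for a leading unit eigenvector $u$ of $P_{k-1}$. By Assumption 2.1, the conditional probability that $k$ is costly, given $\mathcal F_{k-1}$, is at most $p=C\ell^7/R$.

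On $\Omega_R\cap\{\|\widehat\theta_m\|\geqslant xR\}$, (12) gives $\|\widehat\theta_{m_0}\|\geqslant xR-C\ell$. Let $j<m_0$ be the last index before $m_0$ with $\|\widehat\theta_j\|\leqslant R/\ell$. Then $\|\widehat\theta_{j+1}\|=o(R)$. Partition the indices of $[j+2,m_0]$ that are not costly into three groups, assigning each index to the first group that fits.

- Those with $\|P_{k-1}\|\leqslant\ell^{-6}$. By (9), their steps have a sum of norm at most $(m_0\ell^{-6}/\beta)^{1/2}=o(R)$.
- Those with $\|X_k\|>\ell/R$. By (9), their steps have total length at most $dR/(\beta\ell)=o(R)$.
- Those with $|r_k|\leqslant R^{-3}$. Their steps have total length at most $d_\Phi m_0R^{-3}=o(1)$.

The costly steps in $[j+2,m_0]$ thus have a sum of norm at least $xR-o(R)$. By (9), there are at least $N$ of them, for a deterministic integer $N\sim\beta x^2R^2$. By successive conditioning, this has probability at most
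$$\binom{m_0}Np^N\leqslant\Big(\frac{3m_0p}N\Big)^N=\exp\big(-(1-o(1))N\log R\big).$$
We conclude with (11). ∎

By (9), $\|\widehat\theta_N-\widehat\theta_0\|\leqslant\sqrt{N/\beta}$ for every data sequence. We now show that this bound is nearly attained in any direction, at the cost found in Lemma B.1. Near equality in (9) requires $c_k\approx\beta r_k^2$, which we obtain from heavily misclassified observations. A short sideways move makes such observations available.

**Lemma B.2.** *Under Assumption 2.2, for every unit vector $e$ and every $\eta\in(0,1/3)$,*
$$\mathbb P\Big(e^T(\widehat\theta_N-\widehat\theta_0)\geqslant(1-3\eta)\sqrt{N/\beta}\Big)\geqslant\exp\big(-(\tfrac12+o(1))N\log N\big).$$

*Proof.* In this proof, constants may depend on $e$ and $\eta$, and $N$ is large. Let $\varrho$ be the radius in Assumption 2.2, let $\Pi$ be the orthogonal projection onto $e^\perp$, and let $f\in e^\perp$ be a unit vector. We prescribe $Y_k=1$ for all $k\leqslant N$, and we prescribe the features in two phases.

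*First phase.* For $k\leqslant N_1=\lfloor N^{3/4}\rfloor$, require $\|\Phi_k-N^{-1/2}f\|\leqslant N^{-2}$. This phase has probability at least $(\kappa N^{-2d})^{N_1}=e^{-o(N)}$. Throughout it, $\|S_k-\mathbf I_d\|\leqslant4N^{-1/4}$ and $\|\widehat\theta_k\|\leqslant CN^{1/4}$. Hence $r_k=1/2+o(1)$ and $X_k=N^{-1/2}(f/2+o(1))$ uniformly. Since also $|e^T\Phi_k|\leqslant N^{-2}$, we get
$$\widehat\theta_{N_1}=N^{1/4}\big(f/2+o(1)\big),\qquad\|P_{N_1}e-e\|\leqslant\|S_{N_1}e-e\|\leqslant1/N.\tag{20}$$

*Second phase.* Choose a basis of $e^\perp$ whose vectors have norm less than $\varrho/2$ and a negative inner product with $f$. Around them, take balls $B_1,\dots,B_{d-1}$ of $e^\perp$ so small that, whenever $z^{(i)}\in B_i$ for all $i$,
$$\|z^{(i)}\|\leqslant\varrho/2,\qquad f^Tz^{(i)}\leqslant-\kappa,\qquad\sum_iz^{(i)}(z^{(i)})^T\succeq\kappa\Pi.$$
Let $\delta=(1-\eta)/\sqrt{\beta N}$. For $N_1<k\leqslant N$, require $\Phi_k=z_k+s_ke$, where $z_k$ visits the balls $B_i$ in cyclic order and the real number $s_k$ is such that
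$$(1-\eta)\delta\leqslant e^TP_{k-1}\Phi_k\leqslant\delta.\tag{21}$$
We claim that every sequence obeying these prescriptions satisfies
$$|s_k|\leqslant\varrho/4,\qquad\widehat\theta_{k-1}^T\Phi_k\leqslant-\log N\qquad(N_1<k\leqslant N).\tag{22}$$

Assume (22) at all indices $j\in(N_1,k)$. For these indices, $r_j\geqslant1-1/N$ and $\beta/2\leqslant c_j\leqslant\beta+1/N$. By (8), (20) and (21),
$$e^TP_{j-1}e\geqslant1-\frac1N-\Big(\beta+\frac1N\Big)N\delta^2\geqslant\eta\qquad(N_1<j\leqslant k).$$
Put $y_j=P_j\Phi_j$, so that $0\leqslant e^Ty_j\leqslant\delta$, and put $A_j=1+\sum_{N_1<i\leqslant j}\|\Pi y_i\|$. By (8), (20) and (21), $\|\Pi P_{j-1}e\|\leqslant C\delta A_{j-1}$. Solving (21) for $s_j$ gives
$$|s_j|\leqslant C\delta A_{j-1}\qquad(N_1<j\leqslant k).\tag{23}$$

To bound $A_{k-1}$, take $N_1<j<k$ and project the equation $S_jy_j=\Phi_j$ onto $e^\perp$:
$$(\Pi S_j\Pi)\,\Pi y_j=z_j-(e^Ty_j)\,\Pi S_je.$$
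The choice of the balls and the bound $c_i\geqslant\beta/2$ give $\Pi S_j\Pi\succeq\kappa(j-N_1)\Pi$. By (20) and (23),
$$\|\Pi S_je\|\leqslant1/N+C(j-N_1)\delta A_{j-1}.$$
Therefore
$$A_j\leqslant(1+C\delta^2)A_{j-1}+\frac C{j-N_1}.$$
As $N\delta^2\leqslant1/\beta$, it follows that $A_{k-1}\leqslant C\log N$, with $C$ independent of $k$. Then (23) gives $|s_k|\leqslant C\delta\log N\leqslant\varrho/4$. Moreover, $\|\widehat\theta_{k-1}\|\leqslant C\sqrt N$ by (9), so
$$\widehat\theta_{k-1}^T\Phi_k\leqslant z_k^T\widehat\theta_{N_1}+\varrho A_{k-1}+C|s_k|\sqrt N\leqslant-\kappa N^{1/4}+C\log N.$$
This proves (22) by induction.

*Probability and displacement.* For each $z_k$, condition (21) allows an interval of values of $s_k$ of length at least $\eta\delta$. By (22), all the allowed features lie in the ball of Assumption 2.2. Each step of the second phase thus has conditional probability at least $\kappa\delta$. The whole prescription has probability at least $e^{-o(N)}(\kappa\delta)^N$, which is the announced bound.

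Finally, $\sum_{k\leqslant N}g_k/(1+g_k)\leqslant\sum_{k\leqslant N}\log(1+g_k)=\log\det S_N\leqslant C\log N$. Hence
$$\sum_{k=N_1+1}^Ne^TX_k\geqslant\Big(1-\frac1N\Big)(1-\eta)\delta\sum_{k=N_1+1}^N\frac1{1+g_k}=\big((1-\eta)^2-o(1)\big)\sqrt{N/\beta}.$$
The first phase contributes $\mathcal O(N^{1/4})$, and the lemma follows. ∎

When the constant does not matter, a shorter construction suffices.

**Lemma B.3.** *Under Assumption 2.3, $\ \mathbb P(\|\widehat\theta_N\|\geqslant\kappa\sqrt N)\geqslant(\kappa/\sqrt N)^N$ for large $N$.*

*Proof.* Let $e$ be a unit vector representing the linear form, let $E$ be the direction of the affine subspace, and write $w_E$ for the projection of $w$ onto $E$. Then $e_E\neq0$. After shrinking the ball, we may assume that its center $x_0$ satisfies $e^Tx_0=0$. Denote its radius by $\varrho$.

Fix a small $\eta>0$ and put $\delta=\eta/(2\sqrt N)$. Whenever $\|w-e\|\leqslant\eta$, we have $\|w_E\|\geqslant\kappa$, and the set
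$$D_w=\{x\in x_0+E:\|x-x_0\|\leqslant\varrho/2,\ \delta\leqslant w^Tx\leqslant2\delta\}$$
has volume at least $\kappa\delta$ in $x_0+E$. For $x\in D_w$, the translate $x'=x-3\delta w_E/\|w_E\|^2$ lies in the ball, and $w^Tx'\in[-2\delta,-\delta]$.

Let $k\leqslant N$, and suppose that $w=P_{k-1}e$ satisfies $\|w-e\|\leqslant\eta$. By (9), $|\widehat\theta_{k-1}^T(x-x')|\leqslant C$. So, for each $x\in D_w$, either the observation $(x,1)$ gives $r_k\geqslant1/2$, or the observation $(x',0)$ gives $r_k\leqslant-\pi(-C)$. With conditional probability at least $\kappa\delta$, we therefore have
$$|e^TP_{k-1}\Phi_k|\leqslant2\delta\qquad\text{and}\qquad e^TX_k\geqslant\kappa\delta.\tag{24}$$
If (24) holds up to time $k$, then (8) gives
$$\|P_ke-e\|^2\leqslant e^T(\mathbf I_d-P_k)e\leqslant4k\delta^2\leqslant\eta^2.$$
The argument can thus be repeated up to time $N$, which yields $e^T(\widehat\theta_N-\widehat\theta_0)\geqslant\kappa N\delta$. ∎

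We can now estimate the tail of the return time.

**Proposition B.4.** *Under Assumption 2.3, there is $\Lambda'\in[\Lambda,\infty)$ such that, for every $s>0$ and as $R\to\infty$,*
$$\mathbb P\big(\Omega_R^c\cup\{\sigma>e^{sR}\}\big)\leqslant\exp\big(-(\Lambda s^2-o(1))R^2\log R\big),\tag{25}$$
$$\mathbb P\big(\Omega_R\cap\{\sigma>e^{sR}\}\big)\geqslant\exp\big(-(\Lambda's^2+o(1))R^2\log R\big).\tag{26}$$
*Under Assumption 2.2, one can take $\Lambda'=\Lambda$.*

*Proof.* Let $0<x<s/(\beta T_*)$. By Lemma A.4, $\sigma\leqslant e^{sR}$ on $\Omega_R\cap\{\|\widehat\theta_m\|<xR\}$ for large $R$. Applying Lemma B.1 and (11), and letting $x\uparrow s/(\beta T_*)$, proves (25).

For (26), let $N\leqslant m$. Since $K\succeq\beta H$, the Azuma–Hoeffding inequality provides a constant $k_0$ with the following property. Given $\mathcal F_N$, with probability at least $1/2$ we have $S_{N+k}\succeq\kappa k\mathbf I_d$ for all $k\geqslant k_0$. On this event,
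$$\|\widehat\theta_m-\widehat\theta_N\|\leqslant C\log R.\tag{27}$$

Under Assumption 2.2, choose a unit vector $e$ and $x>0$ with $\beta xT(e)>s$, and set $N=\lceil\beta x^2R^2\rceil$. On the event of Lemma B.2, (9) implies
$$\big\|\widehat\theta_N-\widehat\theta_0-\sqrt{N/\beta}\,e\big\|^2\leqslant6\eta N/\beta.$$
With (27), this gives $\|\widehat\theta_m/R-xe\|\leqslant x\sqrt{6\eta}+o(1)$. For small $\eta$, the lower semicontinuity of $T$ and Lemma A.4 then give $\sigma>e^{sR}$ on $\Omega_R$. By (11), the probability in (26) is at least $\exp(-(\beta x^2+o(1))R^2\log R)$. The infimum of $\beta x^2$ over admissible pairs $(e,x)$ is $\Lambda s^2$.

Under Assumption 2.3, use Lemma B.3 with $N=\lceil x^2R^2\rceil$. With (27), it gives $\|\widehat\theta_m\|\geqslant\kappa xR$ with probability at least $\exp(-(x^2+o(1))R^2\log R)$. On $\Omega_R$, (12) implies $\|\widehat\theta_m\|\leqslant C+C\log\sigma$. Taking $x$ to be a large constant multiple of $s$ proves (26). ∎

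## Appendix C: Proofs of Theorems 3.1 and 3.2

Here and in Appendix D, we show that each ratio in Theorem 3.4 has its limit points in $[1,\Lambda'/\Lambda]$. This proves Theorem 3.4. Under Assumption 2.2 it also proves Theorems 3.1 to 3.3. In this appendix $R=\log n$, so that $R^2\log R=v(n)$.

*Proof of Theorem 3.1.* For $s<1$, (13) shows that $\sup_{k\geqslant n}\|\Delta_k\|=o(1)$ on $\Omega_R\cap\{\sigma\leqslant n^s\}$. For $s>1$, (16) shows that
$$1+\|\widehat\theta_n\|\geqslant\kappa(s-1)\log n\qquad\text{on }\Omega_R\cap\{\sigma>n^s\}.\tag{28}$$
Apply (25) and (26), and let $s\to1$. ∎

*Proof of Theorem 3.2.* Put $p_n=\mathbb P(n\mathcal E_n\geqslant x_n)$ and $w_n=\frac14\log^2(nx_n)\log\log n$. Passing to a subsequence, we may assume that
$$x_n=n^{2s_0-1+o(1)},\quad s_0\in[1/2,1],\qquad x_n/w_n\to y\in[0,\infty].$$
Then $w_n\sim s_0^2v(n)$. We use the bounds $\kappa\min(\|\Delta_n\|^2,1)\leqslant\mathcal E_n\leqslant C\|\Delta_n\|^2$.

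Let $s>s_0$. For large $n$, we have $n\mathcal E_n\geqslant x_n$ on $\Omega_R\cap\{\sigma>n^s\}$, as the following three cases show.

- If $s_0=1$, then $\mathcal E_n\to\infty$ by (28) and (7).
- If $s_0<1$ and $\sigma>n$, then $\mathcal E_n\geqslant\kappa$.
- If $s_0<1$ and $\sigma\leqslant n$, then (14) and $\omega_n\leqslant\sqrt n\log^2n$ give $n\mathcal E_n\geqslant\kappa n^{2s-1}$.

By (26), letting $s\downarrow s_0$,
$$p_n\geqslant\exp(-(\Lambda'+o(1))w_n).\tag{29}$$

Suppose that $s_0>1/2$, so that $y=\infty$. For $1/2<s<s_0$, (13) gives $n\mathcal E_n\leqslant Cn^{2s-1}<x_n$ on $\Omega_R\cap\{\sigma\leqslant n^s\}$. Hence $p_n\leqslant\exp(-(\Lambda-o(1))w_n)$ by (25), which settles this case.

Suppose now that $s_0=1/2$. Fix $0<s<1/2$ and let $j=\lceil n^s\rceil$. On $\Omega_R\cap\{\sigma\leqslant n^s\}$, (12) and (13) give $\|U_j\|\leqslant Cj$, $S_n=n(H+o(1))$ and
$$\|\Delta_k\|\leqslant\delta_k:=C\Big(\frac jk+\frac{\log^2n}{\sqrt k}\Big)\qquad(j\leqslant k\leqslant n).$$
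Note that $\sum_{k=j}^n\delta_k^2\leqslant Cj$ for large $n$. By (10) and the Azuma–Hoeffding inequality, the sum
$$\sum_{k=j+1}^n\mathbf 1_{\{\|\Delta_{k-1}\|\leqslant\delta_{k-1}\}}\big(\rho_k-\mathbb E[\rho_k|\mathcal F_{k-1}]\big)$$
has norm at most $j$ outside an event of probability $Ce^{-\kappa j}$. The corresponding conditional means sum to $\mathcal O(j)$, again by (10).

Let $Z_n=\xi_1+\dots+\xi_n$. Outside an event of probability at most $q_n=\exp(-(\Lambda s^2-o(1))v(n))$, we obtain $U_n=Z_n+\mathcal O(j)$ and $\Delta_n=o(1)$. Taylor's formula then gives
$$\sqrt{2n\mathcal E_n}=(1+o(1))\frac{\|H^{-1/2}Z_n\|}{\sqrt n}+o(1).$$
The $\xi_k$ are independent, identically distributed, bounded and centered, with covariance $H$. The moderate deviation principle [7, Theorem 3.7.1] therefore gives
$$\log\mathbb P\big(\|H^{-1/2}Z_n\|^2\geqslant2nt_n\big)\sim-t_n$$
whenever $t_n\to\infty$ and $t_n=o(n)$. Thus
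$$e^{-(1+o(1))x_n}-q_n\leqslant p_n\leqslant e^{-(1-o(1))x_n}+q_n.$$
If $y<\Lambda$, choosing $s$ with $4\Lambda s^2>y$ gives $-\log p_n\sim x_n$. If $y\geqslant\Lambda$, letting $s\uparrow1/2$ gives $p_n\leqslant\exp(-(\Lambda-o(1))w_n)$, and (29) completes the proof. ∎

## Appendix D: Proof of Theorem 3.3

*Proof.* Take $R=\log x_n$, so that $R^2\log R=v(x_n)$.

Let $s>1$. On $\Omega_R\cap\{\sigma>x_n^s\}$, (16) gives $1+\|\widehat\theta_k\|\geqslant\kappa(s-1)R$ for all $m\leqslant k\leqslant x_n$. By (7), $\mathcal E_k\geqslant2$ for these $k$ when $n$ is large. Since $m=o(x_n)$ and $x_n\leqslant n$, the cumulative excess risk is at least $x_n$. The lower bound on the probability follows from (26) as $s\downarrow1$.

For the upper bound, fix $0<s<s'<1$. Put $j=\lceil x_n^{s'}\rceil$ and $\mathcal A=\Omega_R\cap\{\sigma\leqslant x_n^s\}$. On $\mathcal A$, (12) gives $\|\widehat\theta_k\|\leqslant C(m_0+\log j)$ for $k\leqslant j$, so
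$$\sum_{k<j}\mathcal E_k\leqslant CR^3j=o(x_n).\tag{30}$$

For later times, we use the usual potential of the online Newton step [10], namely $V_k=\Delta_k^TS_k\Delta_k$. With $u_k=\Phi_k^T\Delta_{k-1}$, recursion (2) gives
$$V_k-V_{k-1}=c_ku_k^2+2r_ku_k+r_k^2\Phi_k^TP_k\Phi_k.\tag{31}$$
Fix a small $\delta>0$. The constants below do not depend on $\delta$. Let $I_k$ be the indicator of the $\mathcal F_{k-1}$-measurable event
$$\{\|\Delta_{k-1}\|\leqslant\delta,\ \|kP_{k-1}-H^{-1}\|\leqslant\delta\}.$$
By (13), for large $n$ we have on $\mathcal A$ that $V_j\leqslant Cj$ and $I_k=1$ for all $k>j$. Hence, on $\mathcal A$ and for $k>j$,
$$V_k-V_{k-1}\leqslant\zeta_k:=I_k\big(c_ku_k^2+2r_ku_k+r_k^2\Phi_k^TP_{k-1}\Phi_k\big).$$
Expanding around $\theta$, we find
$$\begin{aligned}\mathbb E[\zeta_k|\mathcal F_{k-1}]&=I_k\Big(\Delta_{k-1}^TK(\widehat\theta_{k-1})\Delta_{k-1}-2\Delta_{k-1}^T\nabla G(\widehat\theta_{k-1})+\operatorname{Tr}\big(P_{k-1}\Sigma(\widehat\theta_{k-1})\big)\Big)\\&\leqslant-2(1-C\delta)I_k\mathcal E_{k-1}+\frac{d+C\delta}k.\end{aligned}$$
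Moreover, $\zeta_k^2\leqslant B_k:=C(I_k\mathcal E_{k-1}+k^{-2})$, and $B_k$ is $\mathcal F_{k-1}$-measurable. By Hoeffding's lemma,
$$\mathbb E\exp\Big(\sum_{k=j+1}^{n+1}\Big[\delta\big(\zeta_k-\mathbb E[\zeta_k|\mathcal F_{k-1}]\big)-\frac{\delta^2}2B_k\Big]\Big)\leqslant1.$$
By Markov's inequality, the exponent is at most $\delta^2x_n$ outside an event of probability $e^{-\delta^2x_n}$. On $\mathcal A$ and outside that event, the inequality $V_{n+1}\geqslant0$ gives
$$2(1-C\delta)\sum_{k=j}^n\mathcal E_k\leqslant(d+C\delta)\log(n+1)+\delta x_n+Cj.$$
Since $\liminf x_n/\log n>d/2$, this bound and (30) imply $\sum_{k\leqslant n}\mathcal E_k<x_n$ for small $\delta$ and large $n$. The probability in (6) is therefore at most $\mathbb P(\mathcal A^c)+e^{-\delta^2x_n}$. We conclude by applying (25) and letting $s\uparrow1$. ∎

## Appendix E: Proof of Proposition 3.5

*Proof.* Here $\beta=0$ and $K=\nabla^2G$. The identities in (8) and (31) remain valid. Let $\ell_k(h)\geqslant0$ be the logistic loss of $h$ on the $k$th observation. Since $c_k\leqslant\exp(-|\widehat\theta_{k-1}^T\Phi_k|)$, we have $c_ku_k^2\leqslant C$. Convexity gives $r_ku_k\leqslant\ell_k(\theta)-\ell_k(\widehat\theta_{k-1})$. Hence (31) yields the pathwise bound
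$$V_n+2\sum_{k=1}^n\ell_k(\widehat\theta_{k-1})\leqslant Cn.\tag{32}$$

We first show that $S_n$ grows linearly. By (32), for a large enough constant $A$, the inequality $\ell_k(\widehat\theta_{k-1})\geqslant A/(2L)$ holds for at most $p_0n/8$ indices $k\leqslant n$. Whenever $\|\widehat\theta_{k-1}\|\geqslant A$, this inequality has conditional probability at least $p_0/2$. By the Azuma–Hoeffding inequality, outside an event of probability $e^{-\kappa n}$, at least $n/2$ indices $k\leqslant n$ satisfy $\|\widehat\theta_{k-1}\|<A$. The matrix $\nabla^2G$ is uniformly positive definite on that ball. Applying the same inequality to $W_n$, we find $\lambda>0$ such that the events $D_n=\{S_n\succeq\lambda n\mathbf I_d\}$ satisfy $\mathbb P(D_n^c)\leqslant Ce^{-\kappa n}$.

Let $k\geqslant2$. On $D_{k-1}$, (32) confines $\widehat\theta_{k-1}$ to a fixed ball around $\theta$, on which $G$ is strongly convex. On the same event, $\kappa\mathbf I_d/k\preceq P_{k-1}\preceq C\mathbf I_d/k$, and (8) gives $X_k=r_kP_{k-1}\Phi_k+\mathcal O(k^{-2})$. By Taylor's formula, there is $\mu\in(0,1)$ such that, on $D_{k-1}$,
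$$\mathcal E_k\leqslant\Big(1-\frac\mu k\Big)\mathcal E_{k-1}+\chi_k+\frac C{k^2},\qquad\chi_k=\mathbf 1_{D_{k-1}}\nabla G(\widehat\theta_{k-1})^TP_{k-1}(M_k-M_{k-1}).$$
The $\chi_k$ are martingale differences with $|\chi_k|\leqslant C/k$. Let $j=\lceil qn\rceil$ with $0<q<1$. On $\bigcap_{k\geqslant j}D_k$, iteration gives
$$\mathcal E_n\leqslant C\Big(\frac jn\Big)^\mu+\frac Cj+\sum_{k=j+1}^n\chi_k\prod_{i=k+1}^n\Big(1-\frac\mu i\Big).$$
By the Azuma–Hoeffding inequality, the last sum exceeds $t>0$ with probability at most $e^{-\kappa t^2j}$. Choose $t$ such that $\|\Delta_n\|\geqslant\varepsilon$ implies $\mathcal E_n>3t$, and then choose $q$ with $Cq^\mu<t$. For large $n$,
$$\mathbb P(\|\Delta_n\|\geqslant\varepsilon)\leqslant\sum_{k\geqslant j}\mathbb P(D_k^c)+e^{-\kappa t^2j},$$
which is exponentially small in $n$. ∎
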